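# Desirable Gambles and Invariant Conditioning of Credal Sets on Finite Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

A credal set need not determine how to condition on an event of lower probability zero. Couso and Moral obtained one answer, regular extension, from an additional axiom on the underlying set of desirable gambles. We determine what remains possible when that axiom is replaced by invariance. Consider the rules that assign to every credal set, on every finite space, a coherent set of desirable gambles inducing it, in such a way that conditional lower previsions are not altered by splitting or merging outcomes. We construct two infinite families of such rules, which together run from natural extension to regular extension. We then prove that every rule of this kind has the same conditional lower previsions as exactly one member of these families. In particular, regular extension is singled out among them by one example with three outcomes. We also show, using the axiom of choice, that if invariance is required of the sets of gambles themselves, a probability with positive masses can be assigned a maximal set exactly when its masses are linearly independent over the rationals.

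**Keywords.** Desirable gambles, regular extension, zero probabilities, representation invariance, constant odds-ratio model.

## 1 Introduction

Conditioning a coherent set of desirable gambles presents no difficulty, whatever the probability of the observed event. Many sets of gambles induce the same credal set, however, and they can disagree after an observation of lower probability zero. An agent who has only specified a credal set therefore needs a rule for choosing among them. The two customary choices are natural extension and regular extension [14, Appendix J]. For events of positive upper probability in a finite space, they give the least and the most informative coherent answers [10]. Miranda and Montes [11] studied when they agree, and De Bock and de Cooman [6] examined their justification as updating rules.

Couso and Moral [4, 5] derived regular extension from the following axiom: an almost desirable gamble is desirable whenever its opposite is not almost desirable. They also illustrated that, without it, the conditional model is left undetermined. This raises the question of how much of their conclusion survives if we only ask the agent to choose in a way that does not depend on how the outcomes are described.

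Such a requirement appears in Walley's representation invariance principle [15] and in its development for desirable gambles [7]. For updating sets of probabilities it was studied by Grove and Halpern [9], following van Fraassen. They did not require coherence between initial and updated beliefs. They found that invariance allows many rules, and they used seven postulates to isolate elementwise conditioning. To our knowledge, the rules that are both invariant and coherent have not been described before.

In this paper we describe the conditional previsions of all of them, for rules defined on all finite spaces (Section 2). We first show that coherence and invariance are not enough to obtain either of the customary answers (Section 3). There is a family of *odds rules*, which weaken regular extension by a fixed factor in the odds. There is also a family of *threshold rules*, which only discard null outcomes, and do so only if the upper probability of the observation is large enough. Section 4 contains the main result: every coherent invariant rule conditions as one of these does. Finally, Section 5 considers the maximal sets of [4], and determines which precise probabilities can be extended to one when the sets of gambles themselves must be invariant.

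## 2 Sets of Desirable Gambles and Invariant Rules

All spaces of outcomes are finite and nonempty. A *gamble* on $\Omega$ is a function $X:\Omega\to\mathbb R$. We write $X>0$ when $X\ge0$ and $X\neq0$, and we put
$$X^+=\max(X,0),\qquad X^-=\max(-X,0),\qquad \mathrm{pos}(X)=\{\omega: X(\omega)>0\}.$$
Events are identified with their indicators, and conditioning events are always nonempty.

A set of gambles $\mathcal D$ is *coherent* if it excludes $0$, includes every $X>0$, and is closed under sums and multiplication by positive numbers. Such a set contains no gamble $X\le 0$, and it contains every gamble that dominates one of its members. It induces the credal set $\{P: P(X)\ge0,\ \forall X\in\mathcal D\}$.

Let $\mathcal P$ be a *credal set*, that is, a nonempty, closed and convex set of probabilities. Its lower and upper envelopes are denoted by $\underline P$ and $\overline P$ (and by $\underline Q$ and $\overline Q$ for a credal set $\mathcal Q$). Following [4], let
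$$\begin{aligned}
\mathcal D_{\mathcal P}&=\{X:\underline P(X)>0\}\cup\{X:X>0\},\\
\mathcal D'_{\mathcal P}&=\{X:\underline P(X)\ge0,\ \overline P(X)>0\}\cup\{X:X>0\},\\
\mathcal D^*_{\mathcal P}&=\{X:\underline P(X)\ge0\}.
\end{aligned}$$
A coherent set $\mathcal D$ induces $\mathcal P$ if and only if $\mathcal D_{\mathcal P}\subseteq\mathcal D\subseteq\mathcal D^*_{\mathcal P}$ [4, 14]. The axiom of Couso and Moral amounts to $\mathcal D'_{\mathcal P}\subseteq\mathcal D$.

**Definition 1** *A* rule *$\Phi$ assigns to each credal set $\mathcal P$, on each finite space, a coherent set $\Phi(\mathcal P)$ that induces $\mathcal P$. Its conditional lower previsions are*
$$\underline E_{\mathcal P}(X|B)=\sup\{c: B(X-c)\in\Phi(\mathcal P)\}.$$
*Two rules are* equivalent *if all their conditional lower previsions coincide.*

By coherence, $\underline E_{\mathcal P}(X|B)$ lies between $\min_BX$ and $\max_BX$, and
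$$c<\underline E_{\mathcal P}(X|B)\ \Rightarrow\ B(X-c)\in\Phi(\mathcal P)\ \Rightarrow\ c\le\underline E_{\mathcal P}(X|B),\tag{1}$$
$$\underline E_{\mathcal P}(B(X-c)|B)=\underline E_{\mathcal P}(X|B)-c.\tag{2}$$

If $\underline P(B)>0$, the inclusions $\mathcal D_{\mathcal P}\subseteq\Phi(\mathcal P)\subseteq\mathcal D^*_{\mathcal P}$ give $\underline E_{\mathcal P}(X|B)=\min_{P\in\mathcal P}P(X|B)$. So rules can only differ when $\underline P(B)=0$. In that case *natural extension* returns the vacuous value $\min_BX$. *Regular extension* returns
$$\underline R_{\mathcal P}(X|B)=\inf\{P(X|B):P\in\mathcal P,\ P(B)>0\}$$
if $\overline P(B)>0$, and the vacuous value otherwise.

A surjection $\pi:\Gamma\to\Omega$ describes $\Gamma$ as a refinement of $\Omega$. For a probability $J$ on $\Gamma$, let $\pi J$ be its marginal on $\Omega$, so that $(\pi J)(X)=J(X\circ\pi)$. For a credal set $\mathcal J$, let $\pi\mathcal J=\{\pi J:J\in\mathcal J\}$.

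**Definition 2** *A rule is* invariant *if*
$$\underline E_{\pi\mathcal J}(X|B)=\underline E_{\mathcal J}(X\circ\pi\,|\,\pi^{-1}(B))$$
*for every surjection $\pi:\Gamma\to\Omega$, every credal set $\mathcal J$ on $\Gamma$, and all $X$ and $B$ on $\Omega$. It is* strongly invariant *if, for all such $\pi$, $\mathcal J$ and $X$,*
$$X\in\Phi(\pi\mathcal J)\iff X\circ\pi\in\Phi(\mathcal J).$$

Invariance is the version of postulate P2 of [9] for our setting. It says that variables which appear neither in the observation nor in the gamble may be marginalized out before conditioning. Strong invariance implies invariance. Our examples have the stronger property, while the classification only assumes the weaker one.

## 3 Conditioning with Odds Rules and Threshold Rules

We call $I\subseteq(0,1]$ an *upper set* if $a\in I$ and $a\le b\le1$ imply $b\in I$. Thus $I$ is empty or has the form $[a,1]$ or $(a,1]$. For a credal set $\mathcal P$, let $T_{\mathcal P}$ be the set of outcomes with positive upper probability.

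**Definition 3** *For $1\le\rho<\infty$, the* odds rule *$\Phi_\rho$ is given by*
$$\Phi_\rho(\mathcal P)=\mathcal D_{\mathcal P}\cup\{X:\overline P(X)>0\text{ and }P(X^+)\ge\rho P(X^-),\ \forall P\in\mathcal P\}.$$
*For an upper set $I$, the* threshold rule *$\Psi_I$ is given by*
$$\Psi_I(\mathcal P)=\mathcal D_{\mathcal P}\cup\{X:\overline P(X^-)=0\text{ and }\overline P(\mathrm{pos}(X))\in I\}.$$

The two sets considered in [4] are the extreme cases, $\Psi_\emptyset(\mathcal P)=\mathcal D_{\mathcal P}$ and $\Phi_1(\mathcal P)=\mathcal D'_{\mathcal P}$. The quotient $P(X^+)/P(X^-)$ is the gain-loss ratio of Bernardo and Ledoit [2]. That a lower bound $\rho\ge 1$ on it defines a convex cone is well known [3].

**Lemma 1** *Every $\Phi_\rho$ and every $\Psi_I$ is a strongly invariant rule.*

**Proof:** Let $\mathcal A$ be the set added to $\mathcal D_{\mathcal P}$ in either formula. It is contained in $\mathcal D^*_{\mathcal P}$, it excludes $0$, and it is closed under multiplication by positive numbers. So we have a rule if the union is closed under sums. If one summand has positive lower prevision, so has the sum. The sum of two positive gambles is positive. It remains to consider $X+Y$ with $X\in\mathcal A$, and with $Y\in\mathcal A$ or $Y>0$.

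For $\Phi_\rho$, the defining inequality can be written as $P(X)\ge(\rho-1)P(X^-)$. Both $X$ and $Y$ satisfy it, and so does $X+Y$, because $(X+Y)^-\le X^-+Y^-$. Also $\overline P(X+Y)\ge\overline P(X)>0$.

For $\Psi_I$, we have $X+Y\ge X\ge0$ on $T_{\mathcal P}$. Hence $\overline P((X+Y)^-)=0$ and $\overline P(\mathrm{pos}(X+Y))\ge\overline P(\mathrm{pos}(X))\in I$. In both cases $X+Y\in\mathcal A$.

Finally, $X$ has the same distribution under $\pi J$ as $X\circ\pi$ has under $J$, and $X>0$ is equivalent to $X\circ\pi>0$ because $\pi$ is onto. This gives strong invariance. $\square$

When $\overline P(B)>0$, define
$$e_\rho(X|B)=\max\{c:P(B(X-c)^+)\ge\rho P(B(X-c)^-),\ \forall P\in\mathcal P\}.$$
The set in braces is a closed half-line that contains $\min_BX$ and is bounded above by $\max_BX$, so the maximum exists.

**Theorem 2** *Let $\underline P(B)=0$.*

1. *Under $\Phi_\rho$, the value of $\underline E_{\mathcal P}(X|B)$ is $e_\rho(X|B)$ if $\overline P(B)>0$, and $\min_BX$ otherwise.*
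2. *Under $\Psi_I$, the value of $\underline E_{\mathcal P}(X|B)$ is $\min_{B\cap T_{\mathcal P}}X$ if $\overline P(B)\in I$, and $\min_BX$ otherwise.*

**Proof:** As $\underline P(B)=0$, the gamble $Y=B(X-c)$ cannot have positive lower prevision. It is therefore desirable only if $Y>0$ or $Y\in\mathcal A$, with $\mathcal A$ as in the previous proof. If $\overline P(B)=0$ in the first part, or $\overline P(B)\notin I$ in the second, then $Y\notin\mathcal A$ and we obtain $\min_BX$.

In the remaining case of the first part, desirability of $Y$ implies $c\le e_\rho(X|B)$. Conversely, if $c<e_\rho(X|B)$, then $P(Y^+)\ge\rho P(Y^-)$ and $P(Y)\ge(e_\rho(X|B)-c)P(B)$ for all $P\in\mathcal P$. So $Y\in\mathcal A$.

In the remaining case of the second part, desirability of $Y$ implies $c\le\min_{B\cap T_{\mathcal P}}X$. If this inequality is strict, then $\overline P(Y^-)=0$ and $\overline P(\mathrm{pos}(Y))=\overline P(B)\in I$. So $Y\in\mathcal A$. $\square$

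The minimum of $P(hY)$ over all gambles $h$ with $1\le h\le\rho$ is $P(Y^+)-\rho P(Y^-)$. It follows that
$$e_\rho(X|B)=\inf\left\{\frac{P(hX|B)}{P(h|B)}:P\in\mathcal P,\ P(B)>0,\ 1\le h\le\rho\right\}.$$
So, when $\underline P(B)=0<\overline P(B)$, an odds rule replaces each probability in the regular extension by a constant odds-ratio neighbourhood of it [14, Section 2.9.4]. For an event $A$ this gives
$$e_\rho(A|B)=\frac{r}{r+\rho(1-r)},\qquad r=\underline R_{\mathcal P}(A|B).\tag{3}$$

The lower previsions of these neighbourhoods are known as expectiles [1]. Wasserman [17] characterized density ratio neighbourhoods by their invariance under marginalization and Bayesian updating. His result concerns neighbourhoods of a prior. In Section 4 the initial credal set is arbitrary, and the neighbourhoods arise from coherence.

**Example 1** *Let $\Omega=\{\omega_1,\omega_2,\omega_3\}$ and $B=\{\omega_1,\omega_2\}$. The credal set*
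$$\mathcal C=\{(t/2,t/2,1-t):0\le t\le1\}$$
*describes a fair coin that may or may not be tossed. Given $B$, the rule $\Phi_\rho$ assigns to $\omega_1$ the probability interval $[1/(1+\rho),\rho/(1+\rho)]$. Every threshold rule assigns $[0,1]$.*

*Now let $\mathcal C_a=\{(t,0,1-t):0\le t\le a\}$, with $0<a\le1$. Given $B$, the rule $\Psi_I$ assigns to $\omega_1$ lower probability $1$ if $a\in I$, and $0$ otherwise. Every odds rule assigns $1$. Hence no two of the rules in Definition 3 are equivalent.*

**Remark 3.1** *Successive conditioning of the set $\Phi_\rho(\mathcal P)$ agrees with conditioning in one step, as for any coherent set. It is different to keep only the updated credal set and apply the rule again. On four outcomes, take $\mathcal P=\{P:P(\omega_1)=P(\omega_2)\}$. Conditioning on $\{\omega_1,\omega_2,\omega_3\}$ gives the constraints $P(\omega_1)\le\rho P(\omega_2)$ and $P(\omega_2)\le\rho P(\omega_1)$. A second application, to $\{\omega_1,\omega_2\}$, gives $\omega_1$ the lower probability $1/(1+\rho^2)$ instead of $1/(1+\rho)$. Thus the odds rules with $\rho>1$ do not satisfy postulate P3 of [9].*

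## 4 Classification of Invariant Rules

We now show that there are no other invariant rules, up to equivalence. Suppose that a rule accepts a gamble $Z$ under one credal set, and that we are interested in a gamble $X$ under another. We build a common refinement containing $X$ and many dependent copies of $Z$, in which $X$ dominates a positive multiple of the sum of the copies. Coherence then forces the acceptance of $X$. The marginal credal sets have to be exactly the given ones, since we do not assume that rules are monotone or continuous.

**Definition 4** *Let $\mathcal Q$ and $Z$ be a credal set and a gamble on $\Theta$, and let $\mathcal P$ and $X$ be a credal set and a gamble on $\Omega$. We say that $(\mathcal Q,Z)$* covers *$(\mathcal P,X)$ if there are a credal set $\mathcal J$ on a finite space $\Gamma$, numbers $N\ge1$ and $\lambda>0$, and surjections $\pi:\Gamma\to\Omega$ and $\pi_1,\ldots,\pi_N:\Gamma\to\Theta$ such that*
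$$\pi\mathcal J=\mathcal P,\qquad\pi_i\mathcal J=\mathcal Q\ \text{ for all } i,\qquad\lambda\sum_{i=1}^NZ\circ\pi_i\le X\circ\pi.$$

The first lemma is the standard device of systematic sampling. It makes the sum of identically distributed variables nearly constant, an approximate form of complete mixability [16].

**Lemma 3** *Let $f$ be a probability on $\Theta$, let $Z$ be a gamble on $\Theta$, and put $\Delta=\max Z-\min Z$. For every $N\ge1$ there are random outcomes $\theta_1,\ldots,\theta_N$, each with distribution $f$, that always satisfy*
$$\sum_{i=1}^NZ(\theta_i)\le Nf(Z)+\Delta.$$

**Proof:** Divide $[0,1)$ into consecutive half-open intervals of lengths $f(\theta)$, in increasing order of $Z(\theta)$. Let $q(s)$ be the outcome whose interval contains $s$, so that $g=Z\circ q$ is nondecreasing. Take $U$ uniform on $[0,1)$ and put $\theta_i=q((U+i/N)\bmod1)$. Each $\theta_i$ has distribution $f$.

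Exactly one of the $N$ points $(U+i/N)\bmod 1$ falls in each interval $[j/N,(j+1)/N)$. For $j\le N-2$, the value of $g$ at that point is at most the average of $g$ over the next interval. For $j=N-1$, it is at most $\Delta$ plus the average over the first interval. The $N$ averages add up to $Nf(Z)$. $\square$

**Lemma 4** *Assume that $\min Z<0$, that $\underline Q(Z)\ge0$, and that $Q_0(|Z|)=0$ for some $Q_0\in\mathcal Q$. Then $(\mathcal Q,Z)$ covers $(\mathcal P,X)$ under either of the following conditions:*

1. *$\overline P(X^-)=0$ and $\overline P(\mathrm{pos}(X))\ge\overline Q(\mathrm{pos}(Z))$.*
2. *$\overline P(X^+)>0$, and there are $\sigma>0$ and $Q_1\in\mathcal Q$ such that*
$$Q_1(Z^+)<\sigma Q_1(Z^-),\qquad P(X^+)\ge\sigma P(X^-),\ \forall P\in\mathcal P.$$

**Proof:** Put $\lambda=\Lambda/N$. We first fix $\Lambda>0$ large enough, and then take $N$ large enough. Define
$$\Gamma=\Big\{(\omega,\theta_1,\ldots,\theta_N)\in\Omega\times\Theta^N:\lambda\sum_{i=1}^NZ(\theta_i)\le X(\omega)\Big\},$$
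with coordinate projections $\pi,\pi_1,\ldots,\pi_N$. Let $\mathcal J$ be the set of all probabilities $J$ on $\Gamma$ such that $\pi J\in\mathcal P$ and $\pi_iJ\in\mathcal Q$ for every $i$. This set is closed and convex.

We require $\Lambda\min Z<\min X$. For large $N$ we then have $\lambda(\max Z+(N-1)\min Z)\le\min X$. So any choice of $\omega$ and of one $\theta_i$ can be completed to a point of $\Gamma$, and all the projections are onto. By the symmetry among the coordinates $\theta_i$, it suffices to prove the following for all large $N$:

(a) every $P\in\mathcal P$ equals $\pi J$ for some $J\in\mathcal J$;

(b) every $Q\in\mathcal Q$ equals $\pi_1J$ for some $J\in\mathcal J$.

*Condition 1.* Here $X\ge0$ with probability one under every $P\in\mathcal P$. For (a), take the product of $P$ and $N$ copies of $Q_0$.

For (b), let $N$ be so large that $\lambda\max Z\le X(\omega)$ for all $\omega\in\mathrm{pos}(X)$. Choose $P^*\in\mathcal P$ maximizing the probability of $\mathrm{pos}(X)$. Since $Q(\mathrm{pos}(Z))\le P^*(\mathrm{pos}(X))$, there is a joint distribution of $(\omega,\theta_1)$, with marginals $P^*$ and $Q$, under which $Z(\theta_1)>0$ implies $X(\omega)>0$. Indeed, we can generate both outcomes from one uniform variable, listing the positive outcomes first. Draw the remaining $\theta_i$ independently from $Q_0$. The resulting distribution is concentrated on $\Gamma$.

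*Condition 2.* We have $Q_1(Z^+)\ge Q_1(Z^-)>0$, so the ratio $\gamma=Q_1(Z^+)/Q_1(Z^-)$ lies in $[1,\sigma)$. Put $M=2\max|X|$, and require also $\Lambda\ge2M/Q_1(Z^-)$. Let $Q_+$ and $Q_-$ be the unnormalized restrictions of $Q_1$ to the outcomes where $Z$ is positive and negative, respectively. Denote their total masses by $q_+$ and $q_-$.

We first give a construction for any $P\in\mathcal P$ and any gamble $Y$ such that
$$|Y|\le M,\qquad P(Y^+)\ge\gamma P(Y^-).\tag{4}$$
Choose $\kappa\in[0,1]$ with $\kappa P(Y^+)=\gamma P(Y^-)$, and define
$$u=\frac{\kappa Y^+}{\Lambda Q_1(Z^+)},\qquad w=\frac{Y^-}{\Lambda Q_1(Z^-)}.$$
These gambles are nonnegative, they satisfy $u+w\le1/2$, and they have a common prevision $t=P(u)=P(w)$. As $Q_0(|Z|)=0$, there is a probability $S$ with $S(|Z|)=0$ such that
$$tQ_1+(1-t)Q_0=tQ_++tQ_-+(1-tq_+-tq_-)S.$$
For each $\omega\in\Omega$, consider the probability
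$$f_\omega=u(\omega)Q_++w(\omega)Q_-+(1-u(\omega)q_+-w(\omega)q_-)S.$$
Then
$$\sum_\omega P(\omega)f_\omega=tQ_1+(1-t)Q_0\in\mathcal Q,\qquad\Lambda f_\omega(Z)=\kappa Y^+(\omega)-Y^-(\omega)\le Y(\omega).$$
Draw $\omega$ from $P$, and then draw $\theta_1,\ldots,\theta_N$ by applying Lemma 3 to $f_\omega$. Each $\theta_i$ has its distribution in $\mathcal Q$, and with probability one
$$\lambda\sum_{i=1}^NZ(\theta_i)\le Y(\omega)+\lambda\Delta.\tag{5}$$
Moreover, if $Y(\omega)=0$, then $f_\omega=S$ and the left side of (5) is zero.

To prove (a), fix $\delta\in(0,1)$ with $(1-\delta)\sigma\ge(1+\delta)\gamma$, and take $Y=X-\delta|X|$. Since $Y^+=(1-\delta)X^+$ and $Y^-=(1+\delta)X^-$, condition (4) holds for every $P\in\mathcal P$. Let $N$ be so large that $\lambda\Delta\le\delta|X(\omega)|$ whenever $X(\omega)\ne0$. This requirement does not depend on $P$. If $X(\omega)\ne0$, the random tuple belongs to $\Gamma$ by (5). If $X(\omega)=0$, it belongs to $\Gamma$ because the sum is zero.

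To prove (b), fix $P^*\in\mathcal P$ with $P^*(X^+)>0$. As $\gamma<\sigma$, we have $P^*(X^+)>\gamma P^*(X^-)$. So $P^*$ and $Y=X-\eta$ satisfy (4) for some small $\eta>0$. Apply the construction to them, and then replace $\theta_1$ by an independent draw from $Q$. This increases the left side of (5) by at most $\lambda\Delta$. The tuple therefore belongs to $\Gamma$ as soon as $2\lambda\Delta\le\eta$, a requirement that does not depend on $Q$. $\square$

Now fix an invariant rule $\Phi$. We call $(\mathcal Q,Z)$ a *witness* if $\min Z<0$ and there is an event $A$ such that
$$Z=AZ,\qquad\underline Q(A)=0,\qquad\underline E_{\mathcal Q}(Z|A)>0.$$
A witness satisfies the initial assumptions of Lemma 4, since $Z\in\Phi(\mathcal Q)$ by (1), and $Q_0(A)=0$ for some $Q_0\in\mathcal Q$. Every departure from natural extension produces witnesses, because (2) gives
$$\underline P(B)=0\ \text{ and }\ \min_BX<c<\underline E_{\mathcal P}(X|B)\ \Rightarrow\ (\mathcal P,B(X-c))\text{ is a witness}.\tag{6}$$

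**Lemma 5** *Let $(\mathcal Q,Z)$ be a witness for an invariant rule. If it covers $(\mathcal P,X)$ and $X=BX$, then $\underline E_{\mathcal P}(X|B)\ge0$. Furthermore, $\overline Q(\mathrm{pos}(Z))>0$.*

**Proof:** Take $\mathcal J$, $\pi$ and $\pi_i$ as in Definition 4. By invariance, $\underline E_{\mathcal J}(Z\circ\pi_i\,|\,\pi_i^{-1}(A))>0$, so every $Z\circ\pi_i$ belongs to $\Phi(\mathcal J)$ by (1). By coherence, $X\circ\pi\in\Phi(\mathcal J)$. Using (1) and invariance again, we obtain $\underline E_{\mathcal P}(X|B)\ge0$.

If $\overline Q(\mathrm{pos}(Z))=0$, the witness would cover $(\mathcal Q,0)$ by the first part of Lemma 4. The same argument would give $0\in\Phi(\mathcal J)$, contradicting coherence. $\square$

**Theorem 6** *Every invariant rule is equivalent to exactly one of the rules $\Phi_\rho$, with $1\le\rho<\infty$, and $\Psi_I$, with $I$ an upper set.*

**Proof:** Uniqueness was shown in Example 1. For existence we compare the rule with the formulas of Theorem 2, and we only need to consider events $B$ with $\underline P(B)=0$.

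If also $\overline P(B)=0$, then $\underline E_{\mathcal P}(X|B)=\min_BX$. Otherwise (6) would give a witness that is positive only on an event of upper probability zero, against Lemma 5. So assume $\overline P(B)>0$. We distinguish two cases, which depend only on the rule.

*Case 1: some witness $(\mathcal Q,Z)$ has $\overline Q(Z^-)>0$.* Define
$$\rho=\inf\left\{\frac{Q(Z^+)}{Q(Z^-)}:(\mathcal Q,Z)\text{ is a witness},\ Q\in\mathcal Q,\ Q(Z^-)>0\right\}.$$
Then $1\le\rho<\infty$, and every witness satisfies $Q(Z^+)\ge\rho Q(Z^-)$ for all $Q\in\mathcal Q$. Write $e=e_\rho(X|B)$. By (6), any $c$ strictly between $\min_BX$ and $\underline E_{\mathcal P}(X|B)$ satisfies $c\le e$. As $\min_BX\le e$, we get $\underline E_{\mathcal P}(X|B)\le e$.

For the opposite inequality, let $c<e$, and put $d=e-c$, $W=B(X-e)$ and $Y=B(X-c)$. Choose $k>0$ with $Y^-\le kB$. Since $Y=W+dB$ and $Y^-\le W^-$, every $P\in\mathcal P$ satisfies
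$$\begin{aligned}
P(Y^+)-\rho P(Y^-)&=P(Y)-(\rho-1)P(Y^-)\\
&\ge P(W)-(\rho-1)P(W^-)+dP(B)\\
&\ge dP(B)\ \ge\ (d/k)P(Y^-).
\end{aligned}$$
Thus $\overline P(Y^+)>0$, and $P(Y^+)\ge\sigma P(Y^-)$ for all $P\in\mathcal P$, where $\sigma=\rho+d/k$. By the definition of $\rho$, there are a witness $(\mathcal Q,Z)$ and $Q_1\in\mathcal Q$ with $Q_1(Z^+)<\sigma Q_1(Z^-)$. This witness covers $(\mathcal P,Y)$ by the second part of Lemma 4. Lemma 5 and (2) now give $\underline E_{\mathcal P}(X|B)\ge c$. Hence $\underline E_{\mathcal P}(X|B)=e$, and the rule is equivalent to $\Phi_\rho$.

*Case 2: every witness $(\mathcal Q,Z)$ has $\overline Q(Z^-)=0$.* This includes the possibility that there are no witnesses. Define the upper set
$$I=\{a\in(0,1]:a\ge\overline Q(\mathrm{pos}(Z))\text{ for some witness }(\mathcal Q,Z)\}.$$
If $\underline E_{\mathcal P}(X|B)>\min_BX$, then (6) gives a witness $(\mathcal P,Z)$ with $\mathrm{pos}(Z)\subseteq B$, so $\overline P(B)\in I$. The rule is therefore vacuous when $\overline P(B)\notin I$.

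Suppose that $\overline P(B)\in I$, and write $m=\min_{B\cap T_{\mathcal P}}X$. Any witness given by (6) is nonnegative on $T_{\mathcal P}$, so it has $c\le m$. As $\min_BX\le m$, we get $\underline E_{\mathcal P}(X|B)\le m$.

For $c<m$, the gamble $Y=B(X-c)$ satisfies $\overline P(Y^-)=0$ and $\overline P(\mathrm{pos}(Y))=\overline P(B)\in I$. By the first part of Lemma 4, some witness covers $(\mathcal P,Y)$. Lemma 5 and (2) give $\underline E_{\mathcal P}(X|B)\ge c$. Hence $\underline E_{\mathcal P}(X|B)=m$, and the rule is equivalent to $\Psi_I$. $\square$

**Remark 4.1** *If $\mathcal P$ and $\mathcal Q$ are polytopes, so is the set $\mathcal J$ in Lemma 4. The theorem therefore also holds for rules that are defined only on credal sets with finitely many extreme points.*

**Corollary 7** *Invariant rules have the following properties.*

1. *Conditioning on an event of upper probability zero is vacuous.*
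2. *Given two invariant rules, the conditional lower previsions of one dominate those of the other, for all credal sets, gambles and events simultaneously.*
3. *Fix a credal set $\mathcal P$ and events $A$ and $B$ with $\underline P(B)=0<\overline P(B)$ and $0<\underline R_{\mathcal P}(A|B)<1$. An invariant rule that satisfies $\underline E_{\mathcal P}(A|B)=\underline R_{\mathcal P}(A|B)$ in this one case always conditions by regular extension.*

**Proof:** By Theorem 6 we only need to consider the rules in Definition 3. The first property follows from Theorem 2. The second holds because the upper sets are nested, and
$$\Psi_I(\mathcal P)\subseteq\Psi_{I'}(\mathcal P)\subseteq\Phi_{\rho'}(\mathcal P)\subseteq\Phi_\rho(\mathcal P)$$
whenever $I\subseteq I'$ and $\rho\le\rho'$. In the third, a threshold rule would return $0$ or $1$, and the value in (3) equals $r$ only when $\rho=1$. $\square$

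The third property gives a different justification of regular extension. The axiom in [4] is a condition on every almost desirable gamble. For an invariant rule, it is enough that the coin of Example 1 is still judged fair after learning that it has been tossed. The rules of Section 3 show that some requirement beyond coherence and invariance is unavoidable.

**Example 2** *Two simple compromises suggest themselves. The first takes the weighted average of regular and natural extension, with weights $1-\varepsilon$ and $\varepsilon$, where $0<\varepsilon<1$. The second uses regular extension when $\overline P(B)\ge1/2$, and natural extension otherwise. Both formulas are unaffected by refinements.*

*On the set $\mathcal C_1$ of Example 1, the first gives $\omega_1$ the conditional lower probability $1-\varepsilon$, whereas every invariant rule gives $0$ or $1$. The second agrees with regular extension on $\mathcal C$ but not on $\mathcal C_{1/4}$, contrary to Corollary 7. So, for each of them, there is a credal set whose proposed conditional previsions cannot all come from one coherent set of gambles.*

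## 5 Maximal Sets and Invariance

Couso and Moral proved that a coherent set is maximal if and only if it contains $X$ or $-X$ for each $X\ne0$, and that every coherent set is contained in a maximal one [4, Theorems 7 and 12]. Extending a precise probability to a maximal set requires a decision on each gamble of prevision zero. We now ask when these decisions can be made by a strongly invariant rule.

For a probability $P$ on $\Omega$, let $\mathcal K(P)$ be the real linear span of the integer-valued gambles $K$ with $P(K)=0$.

**Lemma 8** *If $X\in\mathcal K(P)$ and $\min X<0$, then $X\notin\Phi(\{P\})$ for every strongly invariant rule $\Phi$.*

**Proof:** Write $X$ as a linear combination of integer-valued gambles $K_1,\ldots,K_s$ with $P(K_j)=0$. The probabilities $Q$ with $Q(K_j)=0$ for all $j$ form a polytope with rational vertices, and it contains $P$. So $P$ is a convex combination $\sum_l\alpha_lQ_l$ of probabilities with rational masses and $Q_l(X)=0$.

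Let $N$ be a common denominator of these masses, large enough that $\max X+(N-1)\min X\le0$. The coordinate projections $\pi_i$ of
$$\Gamma=\Big\{(\omega_1,\ldots,\omega_N)\in\Omega^N:\sum_{i=1}^NX(\omega_i)\le0\Big\}$$
are then onto. Choose $l$ with probability $\alpha_l$, form a list in which each $\omega$ occurs $NQ_l(\omega)$ times, and permute it uniformly at random. The values of $X$ along the list add up to zero. We obtain a probability $J$ on $\Gamma$ with $\pi_iJ=P$ for all $i$.

If $X\in\Phi(\{P\})$, then every $X\circ\pi_i$ belongs to $\Phi(\{J\})$. But their sum is nowhere positive on $\Gamma$, which contradicts coherence. $\square$

All the ties outside $\mathcal K(P)$ can be broken. The construction borrows the idea of Dehn's invariant [8]: an additive function of the masses is compatible with merging outcomes, even if it is discontinuous. Rationally independent components of probability values are also used, for another purpose, by Surace [13]. We need a basis of $\mathbb R$ over $\mathbb Q$, which is where the axiom of choice enters.

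**Lemma 9** *There is a strongly invariant rule $\Phi$, with $\mathcal D'_{\mathcal P}\subseteq\Phi(\mathcal P)$ for all $\mathcal P$, such that $\Phi(\{P\})$ contains $X$ or $-X$ for every probability $P$ and every $X\notin\mathcal K(P)$.*

**Proof:** Fix a totally ordered basis $H$ of $\mathbb R$ over $\mathbb Q$, with coordinate maps $\varphi_h:\mathbb R\to\mathbb Q$. Define
$$P^h(X)=\sum_\omega\varphi_h(P(\omega))X(\omega),\qquad h\in H.$$
For each $P$, only finitely many of these linear functionals are nonzero. They have rational coefficients, so their common kernel is spanned by its integer-valued members. For an integer-valued $K$ we have $P^h(K)=\varphi_h(P(K))$, and this vanishes for all $h$ exactly when $P(K)=0$. The common kernel is therefore $\mathcal K(P)$.

Consider the list formed by $P(X)$ followed by the numbers $P^h(X)$, in the order of $H$. Write $X\succ_P0$ if the list has a nonzero term and the first such term is positive. Let
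$$\mathcal E(\mathcal P)=\{X:X\succ_P0,\ \forall P\in\mathcal P\},\qquad\Phi(\mathcal P)=\mathcal D'_{\mathcal P}\cup\mathcal E(\mathcal P).$$
The set $\mathcal E(\mathcal P)$ is a convex cone that excludes $0$ and is contained in $\mathcal D^*_{\mathcal P}$. The set $\mathcal D'_{\mathcal P}$ is coherent by Lemma 1.

To see that $\Phi$ is a rule, it remains to consider $X+Y$ with $X\in\mathcal E(\mathcal P)$ and $Y\in\mathcal D'_{\mathcal P}$. If $\overline P(Y)>0$, then $X+Y\in\mathcal D'_{\mathcal P}$. Otherwise $Y>0$ and $Y$ vanishes on $T_{\mathcal P}$. In that case $P(Y)=P^h(Y)=0$ for all $P\in\mathcal P$ and $h\in H$, so $X+Y\in\mathcal E(\mathcal P)$.

Additivity of $\varphi_h$ gives $(\pi J)^h(X)=J^h(X\circ\pi)$. Together with Lemma 1, this proves strong invariance. Finally, if $X\notin\mathcal K(P)$, then some $P^h(X)$ is nonzero, so $X\succ_P0$ or $-X\succ_P0$. $\square$

**Theorem 10** *Let $P$ be a probability on a finite space. There is a strongly invariant rule for which $\Phi(\{P\})$ is maximal if and only if at most one outcome has mass zero and the masses of the other outcomes are linearly independent over $\mathbb Q$. A single rule serves for all such $P$.*

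**Proof:** If two outcomes have mass zero, let $K$ be the difference of their indicators. If the positive masses are dependent, let $K$ be a nonzero integer-valued gamble that vanishes on the null outcomes and has $P(K)=0$. In both cases $K\in\mathcal K(P)$ and $K$ takes both signs. By Lemma 8, no strongly invariant rule accepts $K$ or $-K$, so $\Phi(\{P\})$ is not maximal.

If neither case occurs, every member of $\mathcal K(P)$ vanishes outside the null outcome, if there is one. So each nonzero $X\in\mathcal K(P)$ satisfies $X>0$ or $-X>0$. The rule of Lemma 9 decides all the other gambles. $\square$

**Example 3** *The probability $(1/2,1/2)$ has two maximal extensions [4, Example 5], and symmetry prevents a strongly invariant rule from selecting either. The same conclusion holds for $(1/3,2/3)$, although it has no symmetry. On the other hand, the rule of Lemma 9 selects a maximal set for $(1/\sqrt2,1-1/\sqrt2)$.*

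*By Corollary 7, that rule conditions by regular extension: it contains $\mathcal D'_{\mathcal C}$, so it gives the value $1/2$ for the coin of Example 1. It is thus equivalent to $\Phi_1$ without being equal to it. Equivalence cannot be replaced by equality in Theorem 6, even under strong invariance.*

## 6 Conclusions

We have determined the freedom that coherence and invariance leave when credal sets on finite spaces are conditioned on events of lower probability zero. There is a chain of possibilities between natural and regular extension, formed by the threshold rules followed by the odds rules, and there is nothing else. The derivation of regular extension in [4] therefore cannot be reduced to these two principles, but one further numerical judgement is enough. Strongly invariant extension of a probability to a maximal set is possible only under the arithmetic condition of Theorem 10.

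The proof of Theorem 6 uses refinements of unbounded size and general polytopes. We do not know which rules appear if the number of outcomes is bounded, or if the initial models are restricted to a smaller class, such as 2-monotone lower probabilities. Sets of gambles carry more information than their conditional previsions [12], and a classification of strongly invariant rules up to equality also remains open.
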